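\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,stmaryrd,enumerate,booktabs,tikz}
\usetikzlibrary{automata,arrows}
\usepackage[colorlinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dp}{\mathfrak{D_p}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\TED}{T_{\mathrm{ED}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\CC}{CC}
\DeclareMathOperator{\WD}{WD}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
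\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Choosing event weights for diagnosability of labeled $\Dp$-automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
Whether a labeled weighted automaton is diagnosable depends on its weights. This paper asks when the weights can be \emph{chosen} to make it diagnosable, and how the answer depends on the dioid from which they are taken.

More precisely, the input is a deadlock-free labeled finite-state automaton with faulty events, possibly with unobservable cycles. Each event must receive one eventually dominant element of a fixed progressive dioid, for instance a positive duration, so that the result is diagnosable in the sense of Zhang and Raisch. For commutative progressive dioids, we prove that solvability depends on the dioid only through the \emph{rank} of its multiplicative monoid, and we obtain a trichotomy. In rank one (integer or rational durations), the problem is $\NEXP$-complete. In infinite rank (real durations), it is $\coNP$-complete. In every finite rank $k\ge2$ (rational vectors), Hilbert's tenth problem over $\Q$ reduces to it. The last case is therefore undecidable, provided that the negative solution of that problem announced in 2026 is correct.

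\section{Introduction}

\subsection{Background}

A discrete-event system is \emph{diagnosable} if every fault can be inferred from the outputs within a bounded delay \cite{Sampath1995}. Zhang and Raisch \cite{ZR} extended this notion to automata with weights in a \emph{progressive dioid} $\Dp$. Together with each output, the observer reads the weight accumulated so far, such as the time, or the time and a position. Their examples of progressive dioids are the max-plus dioids $\underline{\N}$, $\underline{\Q_{\ge0}}$, $\underline{\Q}$, $\underline{\R}$ and the vector dioid $\underline{\Q^k}$.

Weights carry information, and a designer may be able to choose them, for instance by fixing how long each operation takes. Which systems can be made diagnosable in this way? Does it matter which progressive dioid is used? Verification gives no hint that it does, since it is $\coNP$-complete over $\underline{\N}$, $\underline{\Q}$ and $\underline{\Q^k}$ alike \cite{ZR}. We show that for design the dioid is decisive.

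\subsection{Literature review}

\emph{Labeled finite-state automata.}
Diagnosability can be verified in polynomial time \cite{Jiang2001}. It can be enforced by restricting the behavior of the system \cite{Sampath1998} or by selecting sensors. The latter leads to $\NP$-complete problems \cite{Yoo2002,Cassez2008}.

\emph{Labeled timed and weighted automata.}
Diagnosability of timed automata is $\mathsf{PSPACE}$-complete \cite{Tripakis2002}. The concurrent composition of weighted automata was introduced in \cite{Zhang2022} and applied to diagnosability in \cite{ZR}. In these works the timing or the weights are given. The idea of adjusting timing in order to enforce diagnosability appears in \cite{Miao2025}, in a supervisory control setting for time-interval automata. We know of no earlier decidability or complexity result on choosing the weights of a labeled $\Dp$-automaton.

\emph{Parametric counter automata and divisibility.}
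The core of our problem over $\underline{\N}$ is to weight letters so that two regular languages have no weight in common. This is a special case of safety synthesis for one-counter automata with parameters. For the general problem, P\'erez and Raha \cite{PerezRaha} prove a $2\NEXP$ upper bound and record an $\NP^{\NP}$ lower bound. Barros, Cadilhac and P\'erez \cite{BCP} recently proved $\NEXP$-completeness of existential Presburger arithmetic with divisibility and of parametric one-counter reachability. There the parameters must make \emph{some} run hit a value. Here they must make \emph{all} runs miss it, and we do not use their result.

We borrow two ideas from this area. G\"oller, Haase, Ouaknine and Worrell \cite{GHOW} stored an exponentially long truth assignment in the residues of a parameter modulo many primes. Solving divisibility constraints one prime at a time goes back to Lipshitz \cite{Lipshitz}; see \cite{GHW,DHMP} for small local solutions.

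\emph{Diophantine problems over $\Q$.}
Hilbert's tenth problem over $\Q$, denoted $\mathrm{H10}(\Q)$, asks whether a given multivariate integer polynomial has a rational zero. Sturmfels \cite{Sturmfels} related it to rational realizability of matroids, using von Staudt's encoding of arithmetic by linear dependences. We use the same encoding principle. A preprint of September 2026 \cite{OpenAI} announces that $\mathrm{H10}(\Q)$ is undecidable. None of our proofs depends on that preprint.

\subsection{Contribution of the paper}

We consider deadlock-free automata, and assign one eventually dominant weight to each event.

\begin{enumerate}
\item We define the rank of a commutative progressive dioid. The class of automata that can be made diagnosable depends only on the rank (Theorem~\ref{thm:rank}), and hence not on the operator $\oplus$. It grows strictly with the rank (Remark~\ref{rem:strict}).
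\item In rank one, we give a necessary and sufficient condition in terms of residues modulo finitely many prime powers (Theorem~\ref{thm:local}).
\item We obtain the following results, which cover all commutative progressive dioids.
\begin{center}
\begin{tabular}{llll}
\toprule
rank & examples & weight design & \\
\midrule
$1$ & $\underline{\N}$, $\underline{\Q_{\ge0}}$, $\underline{\Q}$ & $\NEXP$-complete & Theorem~\ref{thm:nexp}\\
$2\le k<\infty$ & $\underline{\Q^k}$ & $\mathrm{H10}(\Q)$-hard & Theorem~\ref{thm:h10}\\
$\infty$ & $\underline{\R}$ & $\coNP$-complete & Theorem~\ref{thm:conp}\\
\bottomrule
\end{tabular}
\end{center}
The $\NEXP$ lower bound holds for deterministic automata with one observable event and one faulty event. Automata of size polynomial in $s$ may need integer weights with $2^s$ binary digits (Corollary~\ref{cor:size}).
\item We locate the source of the difficulty. The problem is trivial without unobservable cycles. It is solvable in polynomial time if there is one initial state and no two transitions share an event (Proposition~\ref{prop:easy}).
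\end{enumerate}

Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:def} states the problem. Section~\ref{sec:cc} translates it into separation of regular languages. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:conc} concludes. The proof of Theorem~\ref{thm:local} is in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\N=\{0,1,\dots\}$, $\Z_+=\N\setminus\{0\}$ and $\llb i,j\rrb=\{i,\dots,j\}$. The empty word is $\ep$. For a prime $p$, $\nu_p$ is the $p$-adic valuation on $\Q$, with $\nu_p(0)=\infty$. For a set $P$ of vectors or numbers, $\N P$, $\Z P$ and $\Q P$ are its sets of linear combinations with the indicated coefficients. NFA stands for nondeterministic finite automaton.

A map $w$ from an alphabet $E$ to a monoid extends to a morphism on $E^*$. We say that $w$ \emph{separates} a pair $(K,L)$ of languages if $w(K)\cap w(L)=\emptyset$. A map $w:E\to\Q$ is also regarded as a vector, and as a linear form on $\Q^E$.

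\subsection{Parikh images}

The \emph{Parikh vector} $\Psi(s)\in\N^E$ counts the letters of a word or path $s$. Consider an NFA with at most $N$ states. Call an accepting path $\pi$ \emph{short} if it has at most $N^2$ transitions. Let $P_\pi$ be the set of Parikh vectors of the cycles with $1$ to $N$ transitions that use only states visited by $\pi$. We need a standard form of Parikh's theorem.

\begin{lemma}\label{lem:parikh}
If the NFA accepts $K$, then $\Psi(K)=\bigcup_{\pi\text{ short}}(\Psi(\pi)+\N P_\pi)$.
\end{lemma}

\begin{proof}
Inserting cycles into $\pi$ gives $\supset$. Conversely, take an accepting path with more than $N^2$ transitions. The first visits of its states cut it into at most $N$ pieces, so one piece has more than $N$ transitions. The first $N$ of these contain a cycle. Deleting this cycle removes no first visit, so the set of visited states is unchanged. Repeat until the path is short.
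\end{proof}

\begin{lemma}[\cite{SSMH}]\label{lem:np}
Given NFAs for $K$ and $L$, deciding whether $\Psi(K)\cap\Psi(L)\neq\emptyset$ is in $\NP$.
\end{lemma}

Indeed, \cite{SSMH} constructs in polynomial time an existential Presburger formula for the Parikh image of an NFA, and satisfiability of such formulas is in $\NP$.

\begin{lemma}\label{lem:gcd}
Let $a_1,a_2\in\Z$, and let $A_1,A_2\subset\Z_+$ be finite and nonempty. Then $a_1+\N A_1$ meets $a_2+\N A_2$ if and only if $\gcd(A_1\cup A_2)$ divides $a_1-a_2$.
\end{lemma}

\begin{proof}
The monoid $S=\N A_1-\N A_2$ contains numbers of both signs. If $x,y\in S$ have opposite signs, then $-x=(|y|-1)x+|x|y\in S$. Hence $S$ is the group $\Z(A_1\cup A_2)$.
\end{proof}

\subsection{Progressive dioids and their rank}

A \emph{dioid} is a semiring $(T,\oplus,\otimes,\mathbf0,\mathbf1)$ with idempotent addition. We assume $\mathbf0\ne\mathbf1$. It is ordered by $a\preceq b\iff a\oplus b=b$.

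\begin{definition}[\cite{ZR}]
An element $t$ is \emph{eventually dominant} if, for each $a\neq\mathbf0$, each of the inequalities $t^j\otimes a\succ\mathbf1$, $a\otimes t^j\succ\mathbf1$, $t^j\succ a$ holds for some $j\in\Z_+$. Let $\TED$ be the set of these elements. A dioid is \emph{progressive} if $\preceq$ is total, $\TED\neq\emptyset$, there are no zero divisors, and nonzero factors can be cancelled on either side.
\end{definition}

In a progressive dioid $\Dp$, multiplication by a nonzero element preserves strict inequalities. Every $t\in\TED$ satisfies $\mathbf1\prec t\prec t^2\prec\cdots$, and every element above $t$ lies in $\TED$. In particular, $\TED$ is closed under $\otimes$.

Suppose that $\otimes$ is commutative. Then $T\setminus\{\mathbf0\}$ is a cancellative commutative monoid. Its group of fractions $G$ is torsion-free, because $a\prec b$ implies $a^j\prec b^j$. So the monoid embeds in the rational vector space $G\otimes_\Z\Q$, where the product of the dioid becomes vector addition.

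\begin{definition}
The \emph{rank} $\rk\Dp\in\Z_+\cup\{\infty\}$ of a commutative progressive dioid is the dimension of this space.
\end{definition}

The set $\TED$ spans the space: for $a\ne\mathbf0$, $t\in\TED$ and large $j$, both $a\otimes t^j$ and $t^j$ lie in $\TED$.

\begin{example}
For an additive submonoid $X$ of $\R$, let $\underline X=(X\cup\{-\infty\},\max,+,-\infty,0)$. The dioids $\underline\N$, $\underline{\Q_{\ge0}}$ and $\underline\Q$ have rank $1$, $\underline{\N+\N\sqrt2}$ has rank $2$, and $\underline\R$ has infinite rank. In each of them, $\TED$ consists of the positive elements. The dioid $\underline{\Q^k}$ is defined in the same way from the lexicographic order. It has rank $k$, and $\TED$ consists of the vectors with positive first component.
\end{example}

\subsection{Plants and weightings}

A \emph{plant} is a tuple $\Scal=(Q,E,\Delta,Q_0,\Sigma,\ell,E_f)$. Here $Q$, $E$ and $\Sigma$ are finite sets of states, events and labels, $\Delta\subset Q\times E\times Q$ is the set of transitions, $Q_0\subset Q$ is the set of initial states, $\ell:E\to\Sigma\cup\{\ep\}$ is the labeling, and $E_f\subset E$ is the set of faulty events. Plants are deadlock-free: every reachable state has an outgoing transition. An event $e$ is \emph{observable} if $\ell(e)\neq\ep$. A path is \emph{faulty} if it contains a faulty event, and \emph{normal} otherwise. It is \emph{unobservable} if it contains no observable event.

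A \emph{weighting} over $\Dp$ is a map $w:E\to\TED$. It turns $\Scal$ into the labeled $\Dp$-automaton with initial weights $\mathbf1$ in which every $e$-transition has weight $w(e)$. A path $\pi$ with events $e_1\dots e_m$ has weight $w(\pi)=w(e_1\dots e_m)$. Its \emph{observation} is the list of the pairs $(\ell(e_i),w(e_1\dots e_i))$ with $e_i$ observable. The weights of the prefixes of a path increase strictly.

\section{The definition of weight design}\label{sec:def}

The automata just described are stuck-free in the terminology of \cite{ZR}. For them, diagnosability \cite[Definition~3.3]{ZR} reads as follows.

\begin{definition}\label{def:diag}
A weighting $w$ is \emph{diagnosing} if there is $t\in\TED$ for which no paths $\pi,\pi',\pi''$ satisfy all of the following:
\begin{enumerate}[(1)]
\item $\pi\pi'$ and $\pi''$ are paths from $Q_0$ with the same observation;
\item the last event of $\pi$ is faulty, and $\pi''$ is normal;
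\item $w(\pi')\succ t$ and $w(\pi'')\succeq w(\pi)\otimes t$.
\end{enumerate}
\end{definition}

\begin{problem}[weight design, $\WD(\Dp)$]
Given a plant, decide whether it has a diagnosing weighting over $\Dp$.
\end{problem}

The dioid is fixed, and the input contains no weights. Requiring $w(e)\in\TED$ excludes vacuous solutions. For instance, if all events had weight $-1$ in $\underline\Q$, then (3) could never hold.

\begin{example}\label{ex:first}
In the plant of Fig.~\ref{fig:plant}, nothing is observed after $a$. A weighting is diagnosing exactly when the weight read at $a$ reveals which branch was taken. Over $\underline\N$, this means that no odd multiple of $w(x)$ is a multiple of $w(y)$, that is, $\nu_2(w(x))<\nu_2(w(y))$.
\end{example}

\begin{figure}[!htbp]
\centering
\begin{tikzpicture}[->,>=stealth,thick,auto,scale=0.8,transform shape,initial text={}]
\node[state,initial] (0) at (0,0) {$q_0$};
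\node[state] (1) at (2.5,1) {$q_1$};
\node[state] (2) at (2.5,3) {$q_2$};
\node[state] (3) at (2.5,-1) {$q_3$};
\node[state] (K) at (5.5,1) {$q_K$};
\node[state] (L) at (5.5,-1) {$q_L$};
\path (0) edge node {$x$} (1) (0) edge node[swap] {$y$} (3)
(1) edge[bend left] node {$x$} (2) (2) edge[bend left] node {$x$} (1)
(3) edge[loop below] node {$y$} (3)
(1) edge node {$a$} (K) (3) edge node {$a$} (L)
(K) edge node {$f$} (L) (L) edge[loop right] node {$u$} (L);
\end{tikzpicture}
\caption{A plant in which only $a$ is observable and only $f$ is faulty.}
\label{fig:plant}
\end{figure}

\section{Concurrent composition and separation}\label{sec:cc}

We use the observable part of the concurrent composition of \cite{ZR}, with a flag that records faults. As the weights are unknown, we list all its potential edges in advance. A \emph{segment} is a nonempty path in which the last event, and no other, is observable. Its label is the label of that event.

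\begin{definition}
A \emph{vertex} is a triple $(p,q,i)\in Q\times Q\times\{0,1\}$, and $i$ is its \emph{flag}. A \emph{link} is a triple $c=((p,q,i),\sigma,(p',q',i'))$ of two vertices and a label. It determines two languages.
\begin{enumerate}[(1)]
\item $K_c$ consists of the event sequences of the segments from $p$ to $p'$ with label $\sigma$ that are consistent with the flags. A faulty segment is consistent if $i'=1$, and a normal one if $i'=i$.
\item $L_c$ consists of the event sequences of the normal segments from $q$ to $q'$ with label $\sigma$.
\end{enumerate}
The edges of the graph $\CC(w)$ are the links $c$ such that $w$ does not separate $(K_c,L_c)$.
\end{definition}

Both languages have NFAs with at most $2|Q|+1$ states, computable in polynomial time.

\begin{definition}
A vertex $(p,q,i)$ is \emph{blind} if an infinite unobservable normal path starts at $q$, and an infinite unobservable path, which must be faulty if $i=0$, starts at $p$. A \emph{witness} in a graph of links is a path from $Q_0\times Q_0\times\{0\}$ that reaches a blind vertex or visits some vertex with flag $1$ twice. A set $F$ of links is a \emph{cut} if the links outside $F$ contain no witness.
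\end{definition}

Blind vertices and cuts do not depend on weights, and can be recognized in polynomial time. The next proposition is a version of \cite[Theorem~5.1]{ZR} for eventually dominant weights. We give a direct proof.

\begin{proposition}\label{prop:cc}
Over any progressive dioid, $w$ is diagnosing if and only if $\CC(w)$ has no witness. Equivalently, there is a cut $F$ such that $w$ separates $(K_c,L_c)$ for all $c\in F$.
\end{proposition}

\begin{proof}
Suppose that there is a witness. For each of its edges choose two segments of equal weight, and concatenate them. Then either repeat the cycle or append the two unobservable paths. This gives an infinite faulty path and an infinite normal path, which have arbitrarily long prefixes with equal observations. Let $\pi$ end at the first fault. A path with $j$ transitions has weight at least $(\min_e w(e))^j$, which exceeds any given element for large $j$. So (1)--(3) of Definition~\ref{def:diag} can be met for every $t$.

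Conversely, suppose that $w$ is not diagnosing. Put $s=(\max_e w(e))^{|Q|}$, and take $\pi,\pi',\pi''$ for $t=s^{|Q|^2+1}$. Let $x=w(\pi)$, and let $\tau_1\prec\dots\prec\tau_m$ be the weights in the common observation. By cancellation, the $i$th segments of $\pi\pi'$ and $\pi''$ have equal weights. They therefore define a path $v_0,\dots,v_m$ in $\CC(w)$ with $v_0\in Q_0\times Q_0\times\{0\}$. If $\tau_i\succ x$, then $v_i$ has flag $1$. If this happens for more than $|Q|^2$ indices, we have a witness.

Otherwise, there is $y=x\otimes s^j$ with $j\in\llb0,|Q|^2\rrb$ such that no $\tau_i$ satisfies $y\prec\tau_i\preceq y\otimes s$. In each of $\pi\pi'$ and $\pi''$, take the longest prefix of weight $\preceq y$. The whole path has weight $\succeq y\otimes s$, so at least $|Q|$ transitions follow this prefix. The first $|Q|$ of them end at weights $\succ y$ and $\preceq y\otimes s$. Hence they are unobservable, and they contain a cycle. The two prefixes contain the same number $i$ of observable events, and the first prefix contains $\pi$. Thus $v_i$ is blind.

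The second formulation follows because deleting edges creates no witness.
\end{proof}

So weight design is a matter of separating regular languages. Conversely, every such separation task arises from a plant.

\begin{lemma}\label{lem:real}
From NFAs for nonempty languages $K_1,L_1,\dots,K_m,L_m\subset X^*$, one can construct in polynomial time a plant with $E\supset X$ that has the following property. Over any progressive dioid, a weighting is diagnosing if and only if it separates every pair $(K_j,L_j)$. The plant has $m$ observable events and one faulty event. It is deterministic if $m=1$, both automata are deterministic, $K_1\subset xX^*$ and $L_1\subset yX^*$ for letters $x\ne y$.
\end{lemma}

\begin{proof}
We may assume that each NFA has one initial state, that this state has no incoming transition, and that every state lies on an accepting path. Merge the initial states into a state $q_0$. Add states $q_K,q_L$ and events $a_1,\dots,a_m,f,u$. Add an $a_j$-transition to $q_K$ from each accepting state for $K_j$, and to $q_L$ from each accepting state for $L_j$. Finally add $q_K\xrightarrow{f}q_L$ and $q_L\xrightarrow{u}q_L$, as in Fig.~\ref{fig:plant}. Only the $a_j$ are observable, with distinct labels, and only $f$ is faulty.

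The vertex $(q_0,q_0,0)$ is not blind. Its successors lie in $\{q_K,q_L\}^2\times\{0\}$ and have no outgoing edges. Among these vertices only $(q_K,q_L,0)$ is blind. It is a successor exactly when $w(K_ja_j)$ meets $w(L_ja_j)$ for some $j$. Cancel $w(a_j)$ and apply Proposition~\ref{prop:cc}.
\end{proof}

\begin{example}\label{ex:two}
Take $(K_1,L_1)=(x(xx)^*,y^+)$ and $(K_2,L_2)=(y(yyy)^*,x^+)$. By Lemma~\ref{lem:gcd}, a weighting over $\underline\N$ separates both pairs exactly when
\[
\nu_2(w(x))<\nu_2(w(y))\quad\text{and}\quad\nu_3(w(y))<\nu_3(w(x)).
\]
So $w(x)=3$, $w(y)=2$ works. Now replace $K_2$ by $y(yy)^*$. Each pair can still be separated over $\underline\N$, but the two requirements conflict at the prime $2$. Over $\underline\R$, the choice $w(x)=1$, $w(y)=\sqrt2$ separates both pairs.
\end{example}

\begin{theorem}\label{thm:rank}
Let $\Dp$ and $\Dp'$ be commutative progressive dioids, and let $\Scal$ be a plant with $\rk\Dp'\ge\min\{\rk\Dp,|E|\}$. If $\Scal$ has a diagnosing weighting over $\Dp$, then it has one over $\Dp'$. In particular, $\WD(\Dp)$ depends only on $\rk\Dp$.
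\end{theorem}

\begin{proof}
Let $w$ be diagnosing over $\Dp$. Let $U$ be the rational span of $w(E)$, and $r=\dim U\le\rk\Dp'$. Nonempty words have weight $\succ\mathbf1$, so no nontrivial nonnegative combination of the vectors $w(e)$ vanishes. By Gordan's theorem \cite[Section~7.8]{Schrijver}, some linear form $\lambda_1:U\to\Q$ is then positive on all of them.

Extend $\lambda_1$ to a basis $\lambda_1,\dots,\lambda_r$ of the dual space. After adding large multiples of $\lambda_1$ to the other forms and clearing denominators, we have $\lambda_i(w(e))\in\Z_+$ for all $i$ and $e$. Choose linearly independent eventually dominant elements $d_1,\dots,d_r$ of $\Dp'$. The linear map $\varphi(z)=\sum_i\lambda_i(z)d_i$ is injective, and $\varphi\circ w$ is a weighting over $\Dp'$. Hence $\CC(\varphi\circ w)=\CC(w)$, and Proposition~\ref{prop:cc} applies.
\end{proof}

\section{A necessary and sufficient condition and complexity results}\label{sec:main}

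\subsection{A necessary and sufficient condition in rank one}\label{sec:local}

By Theorem~\ref{thm:rank}, it suffices to consider $\underline\N$. Two languages whose Parikh images meet can never be separated, and Example~\ref{ex:two} shows that requirements can also conflict at a prime. We show that these are the only kinds of obstruction, and we bound the primes involved. Put
\[
n=|E|,\qquad N=2|Q|+1,\qquad H=n!\,N^{2n},\qquad \kappa=n(\lfloor\log_2H\rfloor+1).
\]

\begin{definition}
Let $c$ be a link. Let $\pi_1,\pi_2$ be short accepting paths of the NFAs for $K_c,L_c$, with $P_{\pi_1}$ and $P_{\pi_2}$ both nonempty. Then
\[
(b,P)=(\Psi(\pi_1)-\Psi(\pi_2),\ P_{\pi_1}\cup P_{\pi_2})
\]
is a \emph{test} of $c$. The test is \emph{critical} if $b\in\Q P$.
\end{definition}

\begin{theorem}\label{thm:local}
A plant $\Scal$ has a diagnosing weighting over $\underline\N$ if and only if there are a cut $F$ and vectors $w_p\in\llb0,p^\kappa-1\rrb^E$, one for each prime $p\le H$, such that the following hold for every $c\in F$.
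\begin{enumerate}[(i)]
\item $\Psi(K_c)\cap\Psi(L_c)=\emptyset$.
\item For every critical test $(b,P)$ of $c$, there are a prime $p\le H$ and $j\in\llb1,\kappa\rrb$ such that $p^j$ divides $w_p(u)$ for all $u\in P$ but does not divide $w_p(b)$.
\end{enumerate}
In that case, some diagnosing weighting has $2^{|\Scal|^{O(1)}}$ binary digits.
\end{theorem}

The proof is given in Appendix~\ref{app}.

\subsection{The complexity of weight design in rank one}

\begin{theorem}\label{thm:nexp}
For every commutative progressive dioid $\Dp$ of rank one, $\WD(\Dp)$ is $\NEXP$-complete. Hardness holds for deterministic plants with one observable event and one faulty event.
\end{theorem}

\begin{proof}
We may take $\Dp=\underline\N$.

``Membership'': Guess $F$ and the vectors $w_p$ of Theorem~\ref{thm:local}. The number $H$, the number of short paths and the sizes of the sets $P_\pi$ are at most exponential, and $\kappa$ is polynomial. So the guess has exponential size, and (ii) can be checked in exponential time. So can (i), by Lemma~\ref{lem:np}.

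``Hardness'': We reduce from succinct 3SAT, which is $\NEXP$-complete \cite[Section~20.1]{Papadimitriou}. An instance is a formula $\varphi$ in variables $X_v$, $v\in\llb0,2^s-1\rrb$. It is given by a circuit that maps the number of a clause to its three literals. We write a clause as $(X_{v_1}=\sigma_1)\vee(X_{v_2}=\sigma_2)\vee(X_{v_3}=\sigma_3)$ with $\sigma_j\in\{0,1\}$. We construct a pair $(K,L)$ that can be separated over $\underline\N$ exactly when $\varphi$ is satisfiable. Each clause will become a requirement that can be met at only three primes.

\emph{Step 1: replacing variables by primes.}
By \cite{Ingham}, there is a constant $a_0$ such that a prime lies between $a^3$ and $(a+1)^3$ for every integer $a\ge a_0$. For $j\in\llb1,3\rrb$, let $\Pcal(v,j)$ be the set of primes $p$ with $\lfloor p^{1/3}\rfloor=a_0+3v+j$. These sets are nonempty and pairwise disjoint, and their elements have $O(s)$ digits. Let $\Pcal$ be their union.

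Let $\Gamma$ consist of the tuples $(p_1,\sigma_1,p_2,\sigma_2,p_3,\sigma_3)$, with $p_j\in\Pcal(v_j,j)$ and $\sigma_j\in\{0,1\}$, such that at least one of the following holds:
\begin{enumerate}[(a)]
\item $\bigvee_j(X_{v_j}=\sigma_j)$ is a clause of $\varphi$;
\item $v_1=v_2=v_3$, and $\sigma_1,\sigma_2,\sigma_3$ are not all equal.
\end{enumerate}
A map $\alpha:\Pcal\to\{0,1\}$ \emph{satisfies} $\Gamma$ if every tuple has an index $j$ with $\alpha(p_j)=\sigma_j$.

If $\varphi$ has a satisfying assignment, then giving every prime in $\Pcal(v,j)$ the value of $X_v$ satisfies $\Gamma$. Conversely, let $\alpha$ satisfy $\Gamma$, and choose one prime in each $\Pcal(v,j)$. By (b), the three primes chosen for $v$ have the same value. By (a), these values satisfy $\varphi$.

\emph{Step 2: describing $\Gamma$ by linear equations.}
We write primes in base $-2$, so that the relations in Step 3 have nonnegative coefficients. Fix $m=O(s)$, $m\ge2$, such that each $p\in\Pcal$ has an expansion $p=\sum_{i=1}^m\beta_i(-2)^{m-i}$ with $\beta_i\in\{0,1\}$. The expansion is unique. Define
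\begin{equation}\label{eq:horner}
h_0(p)=0,\qquad h_i(p)=-2h_{i-1}(p)+\beta_i,\qquad\text{so that }h_m(p)=p.
\end{equation}
The \emph{code} of a tuple consists of the $3m$ digits of its primes and the three bits $\sigma_j$.

Primality is decidable in polynomial time \cite{AKS}. So we can build, in polynomial time, a circuit of NAND gates that reads $3m+3$ bits and a clause number, and accepts for some clause number exactly when the bits are the code of a tuple in $\Gamma$. Introduce a $0/1$ unknown for each wire. A gate with inputs $\xi,\xi'$ and output $\xi''$ is expressed by $\xi+\xi'+2\xi''+\zeta=3$, with a new $0/1$ unknown $\zeta$. One more equation sets the output to $1$.

We obtain a system $A\gamma=d$ with $r$ equations and unknown $\gamma\in\{0,1\}^l$. The entries of $A$ are in $\{0,1,2\}$ and those of $d$ are in $\{1,3\}$. The restrictions of the solutions to the first $3m+3$ coordinates are exactly the codes of the tuples in $\Gamma$. For every $\gamma\in\{0,1\}^l$, the entries of $A\gamma-d$ lie in $\llb-3,3\rrb$.

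\emph{Step 3: the languages.}
The letters are $o_0,o_1,c_1,\dots,c_r$ and, for $j\in\llb1,3\rrb$, the letters $y_j,z_j,x_{j,1},\dots,x_{j,m-1}$. Put $x_{j,0}=x_{j,m}=\ep$. For $k\in\llb1,l\rrb$ and $\beta\in\{0,1\}$, define
\[
R_{k,\beta}=\begin{cases}
x_{j,i}\,x_{j,i-1}^2\,y_j^\beta&\text{if coordinate $k$ holds the $i$th digit of $p_j$},\\
z_j\,y_j^\beta&\text{if coordinate $k$ holds $\sigma_j$},\\
\ep&\text{otherwise}.
\end{cases}
\]
Put $C_k=c_1^{A_{1k}}\cdots c_r^{A_{rk}}$ and $C_0=c_1^{d_1}\cdots c_r^{d_r}$. Let
\[
K=y_1y_2y_3\prod_{k=1}^l\left(o_0R_{k,0}^*\ \cup\ o_1C_kR_{k,1}^*\right),\qquad L=C_0\{o_0,o_1\}^*.
\]
The words $R_{k,\beta}$ and $C_k$ contain neither $o_0$ nor $o_1$. So both languages have deterministic automata of polynomial size, and Lemma~\ref{lem:real} gives a plant of the required kind.

Write $K=\bigcup_\gamma K_\gamma$, where $\gamma\in\{0,1\}^l$ selects the alternative starting with $o_{\gamma_k}$ in the $k$th factor. For a weighting $w$ put
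\begin{align*}
g_\gamma&=\gcd\big(w(o_0),w(o_1),w(R_{1,\gamma_1}),\dots,w(R_{l,\gamma_l})\big),\\
b_\gamma&=w(y_1)+w(y_2)+w(y_3)+\sum_{i=1}^r(A\gamma-d)_i\,w(c_i).
\end{align*}
By Lemma~\ref{lem:gcd},
\begin{equation}\label{eq:sep}
w\text{ separates }(K,L)\iff g_\gamma\nmid b_\gamma\text{ for all }\gamma\in\{0,1\}^l.
\end{equation}

\emph{Step 4: from a weighting to an assignment.}
Let $w$ separate $(K,L)$. For $p\in\Pcal(v,j)$, put $\alpha(p)=0$ if $\nu_p(w(z_j))>\nu_p(w(y_j))$, and $\alpha(p)=1$ otherwise. Take a tuple in $\Gamma$ and a solution $\gamma$ that extends its code, and let $g=g_\gamma$. By \eqref{eq:sep}, $g\nmid w(y_j)$ for some $j$.

The words $R_{k,\gamma_k}$ have weight $0$ modulo $g$. Induction on $i$, using \eqref{eq:horner}, gives
\[
w(x_{j,i})\equiv-h_i(p_j)\,w(y_j)\pmod g\qquad(i\in\llb0,m\rrb).
\]
For $i=m$, this says that $g\mid p_jw(y_j)$. As $p_j$ is prime and $g\nmid w(y_j)$, we get
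\begin{equation}\label{eq:val}
\nu_{p_j}(g)=\nu_{p_j}(w(y_j))+1.
\end{equation}
Moreover, $g\mid w(z_j)+\sigma_jw(y_j)$. If $\sigma_j=0$, then \eqref{eq:val} gives $\nu_{p_j}(w(z_j))>\nu_{p_j}(w(y_j))$. If $\sigma_j=1$, it forces these two valuations to be equal. In both cases $\alpha(p_j)=\sigma_j$. So $\alpha$ satisfies $\Gamma$.

\emph{Step 5: from an assignment to a weighting.}
Let $\alpha$ satisfy $\Gamma$. Choose distinct primes $q_1,\dots,q_r>3$ outside $\Pcal$. By the Chinese remainder theorem, there is a weighting $w$ over $\underline\N$ with the following residues.
\begin{itemize}
\item Modulo $q_i$: $w(c_i)\equiv1$, and all other letters have residue $0$.
\item Modulo $p\in\Pcal(v,j)$: $w(y_j)\equiv1$, $w(z_j)\equiv-\alpha(p)$, $w(x_{j,i})\equiv-h_i(p)$ for $i\in\llb1,m-1\rrb$, and all other letters have residue $0$.
\end{itemize}
Let $\gamma\in\{0,1\}^l$. If $(A\gamma-d)_i\neq0$ for some $i$, then $q_i$ divides $g_\gamma$ but not $b_\gamma$. Otherwise $\gamma$ extends the code of a tuple in $\Gamma$, and we choose $j$ with $\alpha(p_j)=\sigma_j$. By this equality and \eqref{eq:horner}, $p_j$ divides every $w(R_{k,\gamma_k})$. So $p_j\mid g_\gamma$, whereas $b_\gamma\equiv1\pmod{p_j}$. By \eqref{eq:sep}, $w$ separates $(K,L)$.
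\end{proof}

\begin{corollary}\label{cor:size}
For every $s\in\Z_+$, there is a deterministic plant of size polynomial in $s$ that has diagnosing weightings over $\underline\N$, each of which has a value of at least $2^{2^s}$.
\end{corollary}

\begin{proof}
Apply the reduction to a satisfiable formula in $2^s$ variables with a circuit of size $O(s)$. For each $v$, apply Step 4 to a tuple of type (b) for $v$. By \eqref{eq:val}, some prime in $\bigcup_j\Pcal(v,j)$ divides $g$, and hence $w(o_0)$. So $w(o_0)$ has at least $2^s$ distinct prime factors.
\end{proof}

The reduction and Lemma~\ref{lem:real} also give a statement about regular languages alone.

\begin{corollary}
It is $\NEXP$-complete to decide, for two languages given by deterministic or nondeterministic finite automata, whether some nonerasing morphism into $\{a\}^*$ maps them to disjoint sets.
\end{corollary}

\subsection{The complexity of weight design in higher finite rank}

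With two or more dimensions, requirements that weights differ can force polynomial \emph{equations}. The reason is that $k$ vectors in $\Q^k$ leave some vector outside their span only if they are dependent.

\begin{theorem}\label{thm:h10}
For every commutative progressive dioid $\Dp$ of finite rank $k\ge2$, the problem $\WD(\Dp)$ is recursively enumerable, and $\mathrm{H10}(\Q)$ many-one reduces to it. Hence it is undecidable if $\mathrm{H10}(\Q)$ is, as announced in \cite{OpenAI}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rank}, we may take $\Dp=\underline{\Q^k}$. Weightings can be enumerated, and each can be verified by \cite[Theorem~5.5]{ZR}. This proves the first claim.

For words $u,v_1,\dots,v_r$, write $u\notin\langle v_1,\dots,v_r\rangle$ for the pair
\[
\big(u^+\{v_1,\dots,v_r\}^*,\ \{v_1,\dots,v_r\}^*\big).
\]
A weighting $w$ fails to separate this pair exactly when a positive multiple of $w(u)$ is an integer combination of the $w(v_i)$. So $w$ separates it exactly when $w(u)$ is outside the rational span of the $w(v_i)$. By Lemma~\ref{lem:real}, any finite list of such constraints is realized by a plant.

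Take letters $z_1,\dots,z_k$ and impose
\begin{equation}\label{eq:basis}
z_i\notin\langle z_1,\dots,z_{i-1}\rangle\qquad(i\in\llb2,k\rrb).
\end{equation}
As $w(z_1)$ is not the zero vector, this says that the $w(z_i)$ form a basis. For a word $u$, let $\bar u\in\Q^2$ consist of the first two coordinates of $w(u)$ in this basis.

Write $u\parallel v$ for the constraint $y\notin\langle u,v,z_3,\dots,z_k\rangle$, where the letter $y$ occurs nowhere else. This constraint implies $\det(\bar u,\bar v)=0$. Conversely, if the determinant vanishes, then the span is a proper subspace. Since $\TED$ spans $\Q^k$, some $w(y)\in\TED$ then satisfies the constraint.

Now let an integer polynomial be given. Replace each unknown by a difference of two unknowns. Write the result as $F_1-F_2$, where $F_1,F_2$ have nonnegative coefficients and positive constant terms. Naming all subterms turns $F_1=F_2$ into a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=\xi_l$. A rational zero of the polynomial gives a positive rational solution of the system. Any rational solution of the system gives a rational zero.

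For each unknown $\xi_i$, take letters $g_i,h_i$ and impose
\[
g_i\parallel z_1,\qquad h_i\parallel z_2,\qquad g_ih_i\parallel z_1z_2.
\]
The three determinants vanish exactly when $\bar g_i=(\xi_i,0)$ and $\bar h_i=(0,\xi_i)$ for some $\xi_i\in\Q$. Encode the equations as follows.
\[
\begin{array}{lll}
\text{equation}&\text{constraint}&\text{the two vectors}\\ \hline
\xi_i=1&g_iz_2\parallel z_1z_2&(\xi_i,1),\ (1,1)\\
\xi_i+\xi_j=\xi_l\quad&g_ig_jh_l\parallel z_1z_2\quad&(\xi_i+\xi_j,\xi_l),\ (1,1)\\
\xi_i\xi_j=\xi_l&z_1h_i\parallel g_jh_l&(1,\xi_i),\ (\xi_j,\xi_l)
\end{array}
\]
In each row, the determinant vanishes exactly when the equation holds. So a diagnosing weighting yields a rational solution.

Conversely, take a positive rational solution. Choose a basis $w(z_1),\dots,w(z_k)$ in $\TED$, and put $w(g_i)=\xi_iw(z_1)$ and $w(h_i)=\xi_iw(z_2)$. These vectors lie in $\TED$, and all the determinants vanish. The remaining letters can therefore be weighted so that every constraint holds.
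\end{proof}

\begin{remark}\label{rem:strict}
The plant that realizes \eqref{eq:basis} alone has a diagnosing weighting over a commutative progressive dioid exactly when the rank is at least $k$. So each additional dimension makes new plants diagnosable.
\end{remark}

\subsection{The complexity of weight design in infinite rank}

In infinite rank there is a best weighting, and the problem reduces to known facts on Parikh images.

\begin{theorem}\label{thm:conp}
For every commutative progressive dioid $\Dp$ of infinite rank, $\WD(\Dp)$ is $\coNP$-complete.
\end{theorem}

\begin{proof}
Choose a weighting $w_0$ whose values $w_0(e)$, $e\in E$, are linearly independent. It separates a pair exactly when the Parikh images are disjoint. By commutativity, no weighting separates any other pair. Hence a diagnosing weighting exists if and only if $\CC(w_0)$ has no witness.

``Membership'': If there is a witness, there is one with at most $2|Q|^2$ edges. Guess it, and certify each edge by Lemma~\ref{lem:np}.

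``Hardness'': Exact cover asks whether $A\gamma=(1,\dots,1)$ has a solution $\gamma\in\{0,1\}^l$, for an $r\times l$ matrix $A$ over $\{0,1\}$. It is $\NP$-complete \cite{GareyJohnson}. Let $K=\prod_{k=1}^l\{\ep,\ c_1^{A_{1k}}\cdots c_r^{A_{rk}}\}$ and $L=\{c_1\cdots c_r\}$. Their Parikh images are disjoint exactly when there is no solution. Apply Lemma~\ref{lem:real}.
\end{proof}

\subsection{A short discussion of tractable cases}

Our lower bounds use unobservable cycles, and events that occur on several transitions. We now show what happens without these features. The second case below amounts to choosing the weight of every transition independently.

\begin{proposition}\label{prop:easy}
The following hold over every progressive dioid.
\begin{enumerate}[(1)]
\item A plant without unobservable cycles has a diagnosing weighting.
\item Suppose that $Q_0=\{q_0\}$ and that distinct transitions have distinct events. Let $R$ be the set of states reachable from $q_0$ by zero or more normal segments. Then a diagnosing weighting exists if and only if no vertex $(p,p,0)$ with $p\in R$ is blind. This can be checked in polynomial time.
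\end{enumerate}
\end{proposition}

\begin{proof}
A weighting $w$ over $\underline\N$ can be replaced by $e\mapsto t^{w(e)}$, with $t\in\TED$, without changing $\CC(w)$. So it suffices to construct weightings over $\underline\N$.

(1) No vertex is blind, and segments have at most $|Q|$ transitions. Give faulty events weight $1$ and all other events weight $|Q|+1$. Then a faulty segment and a normal segment have different weights modulo $|Q|+1$. So no vertex with flag $1$ is reachable.

(2) The vertices $(p,p,0)$ with $p\in R$ are reachable in every $\CC(w)$, so the condition is necessary. Assume that it holds, and identify $Q$ with $\llb1,|Q|\rrb$. For each transition $(p,e,q)$, choose $w(e)\equiv q-p$ modulo $|Q|$. Modulo $2|Q|+1$, choose $w(e)\equiv1$ if $e$ is faulty and $w(e)\equiv0$ otherwise. Add a large multiple of $|Q|(2|Q|+1)$ to all weights, so that they differ by a factor of at most $2$.

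By the first congruence, an edge from $(p,p,0)$ with $p\in R$ leads to some $(p',p',i)$ with $p'\in R$. Suppose that $i=1$. By the second congruence, the faulty segment contains at least $2|Q|+1$ faults, so it has an unobservable cycle after its first fault. The normal segment has the same weight, so it has more than $|Q|$ transitions and also contains an unobservable cycle. Then $(p,p,0)$ is blind, a contradiction. Hence every reachable vertex is $(p,p,0)$ for some $p\in R$, and there is no witness.
\end{proof}

\begin{remark}
Commutativity matters too. Order $\{0,1\}^*$ by length and then lexicographically, take concatenation as $\otimes$, and adjoin a zero. This is a progressive dioid. Giving the events distinct nonempty words of equal length separates every pair of disjoint languages. So over this dioid, Proposition~\ref{prop:cc} solves weight design in polynomial time.
\end{remark}

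\section{Conclusion}\label{sec:conc}

We asked when a deadlock-free plant can be made diagnosable by assigning an eventually dominant weight to each event. For commutative progressive dioids, the answer depends only on the rank. The problem is $\NEXP$-complete in rank one, at least as hard as $\mathrm{H10}(\Q)$ in every other finite rank, and $\coNP$-complete in infinite rank. Thus $\underline\Q$ and $\underline{\Q^2}$, which have the same verification complexity, lead to very different design problems. We leave open the classification for noncommutative progressive dioids, in particular for those built from nilpotent groups.

\appendix

\section{Proof of Theorem~\ref{thm:local}}\label{app}

We keep the notation of Section~\ref{sec:local}. Let $E=\{e_1,\dots,e_n\}$, $\delta=\lfloor\log_2H\rfloor$ and $V=\llb-N^2,N^2\rrb^E\setminus\{0\}$. Every test $(b,P)$ has $b\in V\cup\{0\}$ and $P\subset V$. Every minor of a matrix with columns in $V$ has absolute value at most $H$.

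A weighting $w$ over $\underline\N$ \emph{passes} the test $(b,P)$ if $\gcd w(P)\nmid w(b)$. Suppose that the test comes from $\pi_1,\pi_2$. By Lemma~\ref{lem:gcd}, $w$ passes it exactly when the images of $\Psi(\pi_1)+\N P_{\pi_1}$ and $\Psi(\pi_2)+\N P_{\pi_2}$ under $w$ are disjoint.

The first lemma deals with the pairs of short paths that yield no test.

\begin{lemma}\label{lem:lift}
Let $M\in\Z_+$, $\rho\in\llb0,M-1\rrb^E$ and $B=2N^2+1$. Define
\[
w(e_i)=\rho(e_i)+M(B^i+B^{n+1})\qquad(i\in\llb1,n\rrb).
\]
If $\Psi(K_c)\cap\Psi(L_c)=\emptyset$ and $w$ passes all tests of $c$, then $w$ separates $(K_c,L_c)$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:parikh}, there are short paths $\pi_1,\pi_2$ and vectors $x_j\in\Psi(\pi_j)+\N P_{\pi_j}$ with $w(x_1)=w(x_2)$. As $w$ passes all tests, one of the sets $P_{\pi_j}$ is empty. The corresponding $x_j$ has coordinate sum at most $N^2$. All weights lie between $MB^{n+1}$ and $2MB^{n+1}$, so both vectors have coordinate sum at most $2N^2=B-1$. For $z=x_1-x_2$, we have
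\[
0=\frac{w(z)}M=\frac{\rho(z)}M+\sum_{i=1}^nz_iB^i+\Big(\sum_{i=1}^nz_i\Big)B^{n+1}.
\]
The coefficients of $B^0,\dots,B^{n+1}$ have absolute value at most $B-1$, and all but possibly the first are integers. If $z\ne0$, let $j\ge1$ be the largest exponent with a nonzero coefficient. That term has absolute value at least $B^j$, while the lower terms contribute at most $B^j-1$, which is impossible. So $z=0$, contradicting the disjointness of the Parikh images.
\end{proof}

The second lemma bounds the precision needed at one prime.

\begin{lemma}\label{lem:compress}
For every prime $p$ and every $w\in\Z^E$, there is $w'\in\Z^E$ such that, for all $b,u\in V$, we have $\nu_p(w'(u))<\kappa$ and
\begin{equation}\label{eq:order}
\nu_p(w(b))<\nu_p(w(u))\implies\nu_p(w'(b))<\nu_p(w'(u)).
\end{equation}
\end{lemma}

\begin{proof}
Call $w'\in\Q^E$ \emph{good} if it satisfies \eqref{eq:order} and vanishes nowhere on $V$. Good vectors exist. Indeed, for large $j$, every element of $w+p^j\Z^E$ satisfies \eqref{eq:order}, and finitely many hyperplanes do not cover this set.

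Choose a good $w'$ that minimizes the difference between the largest and the smallest value of $\nu(u):=\nu_p(w'(u))$ on $V$. After scaling, $w'$ has coprime integer entries. As $V$ contains the unit vectors, the smallest value is then $0$.

Put $U_0=\{0\}$. For $j=1,\dots,n$, choose $u_j\in V\setminus U_{j-1}$ with $\eta_j:=\nu(u_j)$ maximal, and put $U_j=\Q\{u_1,\dots,u_j\}$. Then $\eta_1\ge\dots\ge\eta_n$. By Cramer's rule, each $u\in V$ can be written as $\sum_ia_iu_i$ with $\nu_p(a_i)\ge-\delta$. Therefore
\[
\eta_j-\delta\le\nu(u)\le\eta_j\qquad\text{for }u\in V\cap(U_j\setminus U_{j-1}).
\]
Since $\nu$ takes the value $0$, this gives $\eta_n\le\delta$.

Suppose that $\eta_j-\eta_{j+1}\ge\delta+2$ for some $j<n$. Define a linear form $w''$ by $w''(u_i)=w'(u_i)/p$ for $i\le j$, and $w''(u_i)=w'(u_i)$ for $i>j$. On $V\cap U_j$, every valuation drops by one and remains at least $\eta_j-\delta-1>\eta_{j+1}$. For $u\in V\setminus U_j$, the difference
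\[
w''(u)-w'(u)=(p^{-1}-1)\sum_{i\le j}a_iw'(u_i)
\]
has valuation at least $\eta_j-\delta-1>\eta_{j+1}\ge\nu(u)$, so the valuation at $u$ is unchanged. Thus $w''$ orders the valuations on $V$ exactly as $w'$ does. It is good, and the difference between its extreme values is smaller. This contradicts the choice of $w'$.

Hence $\max_V\nu=\eta_1\le\delta+(n-1)(\delta+1)=\kappa-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
``only if'': Let $w$ be diagnosing. By Proposition~\ref{prop:cc}, it separates $(K_c,L_c)$ for all $c$ in some cut $F$. Then (i) holds, and by Lemma~\ref{lem:parikh}, $w$ passes all tests of these links. For each prime $p\le H$, let $w'_p$ be given by Lemma~\ref{lem:compress}, and let $w_p$ be its reduction modulo $p^\kappa$.

Let $(b,P)$ be a critical test of some $c\in F$, and put $g=\gcd w(P)$. Choose a basis of $\Q P$ in $P$. By Cramer's rule, $db\in\Z P$ for some $d\in\llb1,H\rrb$. So $g$ divides $d\,w(b)$ but not $w(b)$. Hence $b\neq0$, and some prime $p\mid d$ satisfies
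\[
\nu_p(w(b))<\nu_p(g)\le\nu_p(w(u))\qquad\text{for all }u\in P.
\]
By Lemma~\ref{lem:compress}, (ii) holds with this $p$ and $j=\nu_p(w'_p(b))+1$.

``if'': Consider a noncritical test $(b,P)$ of some $c\in F$. Choose a basis of $\Q P$ in $P$, add $b$, and complete with unit vectors to a basis of $\Q^E$. In the determinant of this basis, replace $b$ by a variable vector. This gives a linear form $\lambda\in\Z^E$ that vanishes on $P$ and satisfies $0<|\lambda(b)|\le H$. Assign to the test a prime $q>H$, using the smallest such primes and a different one for each test.

Let $M$ be the product of these primes $q$ and of the numbers $p^\kappa$ for all primes $p\le H$. By the Chinese remainder theorem, some $\rho\in\llb0,M-1\rrb^E$ satisfies $\rho\equiv w_p\pmod{p^\kappa}$ for all $p\le H$, and $\rho\equiv\lambda\pmod q$ for each noncritical test. Define $w\equiv\rho\pmod M$ as in Lemma~\ref{lem:lift}.

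By (ii), $w$ passes the critical tests. It passes each noncritical test, because the assigned prime $q$ divides all of $w(P)$ but not $w(b)$. By (i) and Lemma~\ref{lem:lift}, $w$ separates $(K_c,L_c)$ for all $c\in F$. By Proposition~\ref{prop:cc}, $w$ is diagnosing.

Finally, there are at most exponentially many tests, and by Bertrand's postulate the $i$th prime above $H$ is at most $2^iH$. So $\log M$, and with it the number of digits of $w$, is $2^{|\Scal|^{O(1)}}$.
\end{proof}

\end{document}
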